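\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\EI}{\mathfrak I}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{lemma}{Lemma}
\newtheorem{theor}{Theorem}
\allowdisplaybreaks

\begin{document}

\title{Analytic counterexamples to the convergence of expected improvement with the Gaussian covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noise-free optimization by expected improvement with a fixed Gaussian covariance. On a segment, it is known to find the minimum of every function analytic in a large enough complex domain. We show that this does not extend to any dimension $d\ge2$. We construct a convex body on which, for every $\rho$, the algorithm misses the minimum of some strongly convex function holomorphic in the $\rho$-neighbourhood of the body, when started at a suitable point. We then show that the large domain is needed even for $d=1$: on short segments, the algorithm started from an equispaced grid fails for some analytic functions. In contrast, univariate Gaussian interpolation with nodes placed at the largest absolute residual converges exponentially for every function analytic near the segment.
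\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the convergence of optimization by expected improvement (EI) \cite{jones} on analytic functions. Throughout, the observations are exact, the prior is a centered Gaussian process with the fixed covariance $e^{-|p-p'|^2/2}$, and the expected improvement is maximized exactly.

The algorithm is known to converge when the objective agrees with the prior. Bull \cite{bull} proved this for functions from the native space of the covariance, and Bect, Bachoc and Ginsbourger \cite{bbg} for almost every sample path; see also \cite{vb} for rougher covariances. For the Gaussian covariance these classes are small, and the posterior is badly overconfident outside them \cite{ko}.

The closest results for larger classes are two theorems of Yarotsky, both for a segment $[a,b]$. The algorithm can fail for a $C^\infty$ function \cite{y1}. On the other hand, it converges exponentially if the function is holomorphic in the complex $\rho$-neighbourhood of $[a,b]$ for some $\rho>b-a$ \cite{y2}. This leaves two questions. Does a large domain of analyticity guarantee convergence in several variables, where EI is mostly used? And in one variable, is analyticity enough, without a condition on the size of the domain? We answer both in the negative.

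The example of \cite{y1} is obtained by altering the objective on an interval that the algorithm never visits, which is impossible for an analytic function. The Runge phenomenon, which does occur for Gaussian interpolation \cite{pd,platte}, is not by itself enough either: if the interpolants oscillate, their low values attract the algorithm. Our examples rest on a \emph{one-sided} Runge phenomenon, in which the posterior mean at the true minimizer tends to $+\infty$ along the whole trajectory. From \cite{y1} we borrow the idea of trapping the algorithm at an already sampled point, where the expected improvement decays no faster than doubly exponentially.

Section \ref{sec:2} collects the tools, including consequences of the interpolation error formula of \cite{y2}.

In Section \ref{sec:3} we prove the main result. In every dimension $d\ge2$ there is a convex body on which no radius of analyticity guarantees convergence, even for strongly convex functions. The body is specially constructed, and the function and the starting point depend on the radius.

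In Section \ref{sec:4} we give univariate examples, for sufficiently short segments and an equispaced initial design. The radius of analyticity can be any number below $\frac{\sqrt2-1}2(b-a)$. Thus the condition $\rho>b-a$ of \cite{y2} is sharp up to a factor smaller than 5.

Finally, in Section \ref{sec:5} we show that a selection rule that reacts to errors of both signs has no Runge phenomenon. Univariate Gaussian interpolation at the points of largest absolute residual converges at the Bernstein rate for every function analytic near the segment. The convergence theory of this rule in \cite{wsh} assumes that the function lies in the native space.

\section{Expected improvement and Gaussian interpolation}\label{sec:2}

Let $f$ be a continuous function on a compact set $\Omega\subset\R^d$. Given its values at the nodes $p_1,\dots,p_n$, let $m_n$ and $\sigma_n^2$ be the posterior mean and variance, and let $f_n^*=\min_{k\le n}f(p_k)$. The next node maximizes over $\Omega$ the function
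\[
\EI_n(p)=\Psi\big(m_n(p)-f_n^*,\sigma_n(p)\big),\qquad \Psi(m,\sigma)=\mathsf E(\sigma\xi-m)_+,
\]
where $\xi$ is standard normal. Ties are resolved by an arbitrary fixed rule depending only on the data. Since $\EI_n$ vanishes exactly at the nodes, the nodes are distinct.

The function $\Psi$ is convex and homogeneous of degree one. It decreases in $m$, increases in $\sigma$, and satisfies
\begin{equation}\label{eq:psi}
\Psi\le(-m)_++\sigma;\qquad
\Psi\le\sigma e^{-m^2/(2\sigma^2)}\ \text{ if }m\ge0;\qquad
\Psi\ge\frac{\sigma}{120}\ \text{ if }m\le2\sigma.
\end{equation}
If $\Phi$ is the normal distribution function and $\zeta=m/\sigma$, then
\begin{equation}\label{eq:mills}
\partial_m\Psi=-\Phi(-\zeta),\qquad \partial_\sigma\Psi=\Phi'(\zeta)\le(1+\zeta_+)\Phi(-\zeta).
\end{equation}

Let $\mathcal F$ be the Fock space of real power series, in which the monomials are orthogonal and $\|p^\alpha\|^2=\alpha!$. Its reproducing kernel is $K_p(p')=e^{p\cdot p'}$. Put
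\[
F=e^{|p|^2/2}f,\qquad M_n=e^{|p|^2/2}m_n,\qquad \Sigma_n=e^{|p|^2/2}\sigma_n.
\]
We use the following standard facts \cite{wendland}. The function $M_n$ is the interpolant of $F$ from the span of the $K_{p_k}$, and has the least norm among all interpolants in $\mathcal F$. The number $\Sigma_n(p)$ is the maximum of $|g(p)|$ over all $g$ that vanish at the nodes and have $\|g\|\le1$. On the ball $|p|\le1/2$ the map $p\mapsto K_p$ is 2-Lipschitz. Hence on this ball $\Sigma_n$ is 2-Lipschitz and each $g\in\mathcal F$ is $2\|g\|$-Lipschitz.

For $d=1$ we rescale a segment of length $2\eta$ to $[-1,1]$. The covariance becomes $e^{-\eta^2(x-x')^2/2}$, and we put $F=e^{\eta^2x^2/2}f$. Then $m_n=e^{-\eta^2x^2/2}I_nF$, where $I_n$ denotes interpolation at the nodes $x_1,\dots,x_n$ by the functions $e^{t_kx}$ with $t_k=\eta^2x_k$. Let $\omega_n(x)=\prod_{k\le n}(x-x_k)$.

We need two known formulas. The first is that of Harish-Chandra and Itzykson--Zuber \cite{hc,iz}:
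\begin{equation}\label{eq:hciz}
\det(e^{t_ky_l})_{k,l=1}^n=\frac{V(t)V(y)}{\prod_{k<n}k!}\,Z(y),\qquad Z(y)=\int_{\mathbb U(n)}e^{\tr(TU^\dagger YU)}dU.
\end{equation}
Here $V$ is the Vandermonde determinant, $T=\operatorname{diag}(t_k)$ and $Y=\operatorname{diag}(y_l)$. Note that $|Z(y)|\le e^{n\eta^2\max|y_l|}$ for complex $y$, and $Z(y)\ge e^{-n\eta^2}$ for $y\in[-1,1]^n$.

The second is contained in Theorem 1, Lemma 3 and the proof of Corollary 2 in \cite{y2}. For $F\in C^n[-1,1]$,
\begin{equation}\label{eq:err}
F(x)-I_nF(x)=\frac{\omega_n(x)}{n!}\int\Big[\prod_{k=1}^n\Big(\frac d{dq}-t_k\Big)\Big]F(q)\,d\nu(q),\qquad e^{-2\eta^2}\nu_0\le\nu\le e^{2\eta^2}\nu_0.
\end{equation}
The measures on $[-1,1]$ here depend on $x$ and the nodes, and $\nu_0$ is the probability measure for which $\frac{\omega_n(x)}{n!}\int F^{(n)}d\nu_0$ is the error of polynomial interpolation.

\begin{lemma}\label{lm:1}
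The following hold on $[-1,1]$ for any distinct nodes. In {\rm(c)--(e)} we assume $\eta\le1$.
\begin{itemize}
\item[\rm(a)] $\sigma_n$ equals $\eta^n|\omega_n|/\sqrt{n!}$ up to a factor between $e^{-(n+1)\eta^2}$ and $e^{(n+1)\eta^2}$.
\item[\rm(b)] If $F$ is holomorphic and bounded by $B$ in the complex $r$-neighbourhood of $[-1,1]$, then $|F-I_nF|\le Be^{(2+r)\eta^2}r^{-n}|\omega_n|$.
\item[\rm(c)] If $F$ is a polynomial of degree at most $D<n$, then
\[
|F-I_nF|\le C_D\|F\|_\infty\,\eta^{2(n-D)}2^n|\omega_n|/n!.
\]
\item[\rm(d)] If $F(x)=1/(z-x)$ with $z$ real and $1<|z|\le2$, then, uniformly in $n$,
\[
F(x)-I_nF(x)=(1+O(\eta^2))\frac{\omega_n(x)}{(z-x)\omega_n(z)}.
\]
\item[\rm(e)] $I_nF$ differs from the polynomial interpolant by at most $C_n\eta^2\|F\|_{C^n}$.
\end{itemize}
\end{lemma}

\begin{proof}
The variance is the ratio of the kernel determinants of orders $n+1$ and $n$, so (a) follows from \eqref{eq:hciz}. For the rest, expand the operator in \eqref{eq:err}. The coefficient of $F^{(n-j)}$ is at most $\binom nj\eta^{2j}$ in absolute value. This gives (c) and (e), and also (b) by Cauchy's estimates. In (d) the integrand is $n!(z-q)^{-n-1}(1+\epsilon)$ with $|\epsilon|\le e^{3\eta^2}-1$. Its main factor has constant sign, so replacing $\nu$ by $\nu_0$ costs a factor $1+O(\eta^2)$.
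\end{proof}

\section{Failure for convex analytic functions of several variables}\label{sec:3}

\begin{theor}\label{thm:1}
For every $d\ge2$ there is a compact convex set $\Omega\subset\R^d$ with nonempty interior and the following property. For every $\rho>0$ there are a point $p_1\in\Omega$ and a function $f$, strongly convex on $\Omega$ and holomorphic in the complex $\rho$-neighbourhood of $\Omega$, such that optimization by EI started from the single point $p_1$ satisfies
\[
p_n\to p_1,\qquad f_n^*=f(p_1)>\min_\Omega f\quad\text{for all }n.
\]
\end{theor}

\begin{proof}
We first work on a body depending on $\rho$. Let $\rho\ge2$ and $0<\varepsilon\le1/(100\rho^2)$. Write $p=(x,y,z)$ with $z\in\R^{d-2}$, and put
\[
a=\tfrac14,\qquad T_\varepsilon=\{p:\ \varepsilon x^2+|z|\le y\le a-|x|-|z|\}.
\]
This body has the apex $w=(0,a,0)$, and its boundary contains an arc of the parabola $\gamma(t)=(t,\varepsilon t^2,0)$. For $p\in T_\varepsilon$ let
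\[
u=y-\varepsilon x^2,\qquad s=a-y,\qquad \bar p=\gamma(x).
\]
Then $\bar p\in T_\varepsilon$, $|\bar p|\le|p|\le a$, $|p-\bar p|\le2u$ and $|p-w|\le2s$.

Consider the objective $f_0=e^{-|p|^2/2}F$, where
\[
F(p)=\Lambda(e^{ay}-1)-\phi(x),\qquad \phi(x)=\frac{x^2}{\rho^2-x^2}=\sum_k\phi_kx^k.
\]
The parameter $\Lambda$ will be large. Constants $c,C>0$ may depend on $\rho$ and $\varepsilon$, but not on $\Lambda$, $n$ or the nodes.

Start from $p_1=0$. Then $m_1=0=f_1^*$, so $p_2$ is the point of $T_\varepsilon$ farthest from $0$, which is $w$. We will show that all later nodes lie on the parabola. In the rest of this proof, the index $n$ refers to the nodes $w,\gamma(t_1),\dots,\gamma(t_n)$, where $t_1=0$. We put $\omega_n(t)=\prod_{k\le n}(t-t_k)$ and $\tau=\sum_{k\le n}|t_k|$.

The kernels along the parabola generate the heat polynomials \cite{rw}:
\[
K_{\gamma(t)}=\sum_kt^kH_k,\qquad H_k=\sum_{i+2j=k}\frac{x^i(\varepsilon y)^j}{i!\,j!}.
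\]
These are orthogonal in $\mathcal F$, and $\beta_k=\|H_k\|^2$ is the coefficient of $t^k$ in $e^{t+\varepsilon^2t^2}$. The polynomials $E_k=H_k/\beta_k$ satisfy $E_k(\gamma(t))=t^k$.

The numbers $r_k=k\beta_k/\beta_{k-1}$ obey $r_1=1$ and $r_{k+1}=1+2\varepsilon^2k/r_k$. By induction, $\max(1,\varepsilon\sqrt{2k})\le r_k\le1+\varepsilon\sqrt{2k-2}$. Hence
\begin{equation}\label{eq:beta}
1/k\le\beta_k/\beta_{k-1}\le\theta_k^2,\qquad\text{where }\theta_k=\sqrt2\,k^{-1/4}.
\end{equation}
At the apex, $E_k$ vanishes for odd $k$, while
\[
b_m:=E_{2m}(w)=\frac{(a/\varepsilon)^m}{g_m},\qquad g_m=\sum_{j=0}^m\frac{m!}{(m-j)!}\frac{\varepsilon^{-2j}}{(2j)!}.
\]
The sequence $g_m$ increases and $g_m\le e^{\sqrt m/\varepsilon}$. Therefore
\begin{equation}\label{eq:b}
b_{m+1}\le(a/\varepsilon)b_m,\qquad \rho^{-2m}b_m\ge25^me^{-\sqrt m/\varepsilon}.
\end{equation}
The last inequality drives the example. The Taylor series of $\phi$ converges quickly along the parabola, but its extension $\sum\phi_kE_k$ diverges to $+\infty$ at $w$.

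Let $\mathcal V$ be the closed span of the $E_k$. Its orthogonal complement consists of the functions vanishing on the parabola. Let $\kappa_0$ be the projection of $K_w=\sum(ay)^m/m!$ onto this complement. The term $m=0$ contributes nothing, and the term $m=1$ contributes $au/(1+2\varepsilon^2)$. The remaining terms contribute a function of $x,y$ that has norm at most $a^2$ and vanishes on the parabola, so it is bounded by $2a^2u$. Thus $\kappa_0\ge au/3$ on $T_\varepsilon$. Since $\|\kappa_0\|^2=\kappa_0(w)$, the function $\kappa=\kappa_0/\kappa_0(w)$ satisfies
\begin{equation}\label{eq:kappa}
\|\kappa\|\le C,\qquad cu\le\kappa\le Cu,\qquad|\kappa-1|\le C_1s\quad\text{on }T_\varepsilon.
\end{equation}
Put $D_k=E_k(w)\kappa-E_k$.

\begin{lemma}\label{lm:coef}
If $\tau\le1/4$, then $M_n=\Lambda(e^{ay}-1)+B_n$, where $B_n=\sum_k\alpha_kD_k$, $\|B_n\|\le C\rho^{-n}\beta_{n-1}^{-1/2}$, and
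\[
|\alpha_k-\phi_k|\le C\tau\rho^{-k}\quad(k<n),\qquad|\alpha_k|\le C\rho^{-n}\theta_n\theta_{n+1}\cdots\theta_k\quad(k\ge n).
\]
For $|t|\le a$, the function $A(t)=\sum\alpha_kt^k=-B_n(\gamma(t))$ satisfies $|A-\phi|\le C|\omega_n|$ and $|A''|\le C$.
\end{lemma}

\begin{proof}
The function $e^{ay}-1=K_w-K_0$ is reproduced exactly. So $B_n$ is the least norm function that equals $-\phi(t_k)$ at $\gamma(t_k)$ and $0$ at $w$. It lies in $\mathcal V\oplus\R\kappa$. Hence $B_n=S(w)\kappa-S$ with $S=\sum\alpha_kE_k\in\mathcal V$, and $A$ interpolates $\phi$ at the $t_k$.

Let $h_r$ denote the complete symmetric polynomials. For $j\ge n$, Newton's interpolation formula reads
\begin{equation}\label{eq:newton}
t^j=\sum_{i<n}h_{j-i}(t_1,\dots,t_{i+1})\,\omega_i(t)+h_{j-n}(t,t_1,\dots,t_n)\,\omega_n(t).
\end{equation}
The sum over $i$ is the polynomial interpolant of $t^j$. Its coefficient of $t^k$ is at most $\sum_{i\ge k}\tau^{j-i}\tau^{i-k}/(i-k)!\le3\tau^{j-k}$ in absolute value. Consequently, the polynomial interpolant $\sum_{k<n}\tilde\alpha_kt^k$ of $\phi$ has $|\tilde\alpha_k|\le2\rho^{-k}$. The function $\sum\tilde\alpha_kD_k$ takes the same values at the nodes as $B_n$. By minimality, \eqref{eq:kappa} and \eqref{eq:beta},
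\[
\sum_k\alpha_k^2/\beta_k=\|S\|^2\le\|B_n\|^2\le C\sum_{k<n}\rho^{-2k}/\beta_k\le C\rho^{-2n}/\beta_{n-1}.
\]
With \eqref{eq:beta}, this gives the bound for $k\ge n$. In particular, $|\alpha_j-\phi_j|\le C\rho^{-j}$ for $j\ge n$.

The polynomial interpolant of $A-\phi$ is zero. So \eqref{eq:newton} gives $|\alpha_k-\phi_k|\le C\sum_{j\ge n}\rho^{-j}\tau^{j-k}$ for $k<n$, and also
\[
A(t)-\phi(t)=\omega_n(t)\sum_{j\ge n}(\alpha_j-\phi_j)h_{j-n}(t,t_1,\dots,t_n).
\]
Here $|h_r|\le(|t|+\tau)^r\le2^{-r}$. The remaining claims follow.
\end{proof}

The next lemma says that the posterior mean rises steeply away from the parabola and from the apex. Put $s_0=\min(a/2,1/(4C_1))$ and $\Lambda_n=\Lambda/5+4^n$.

\begin{lemma}\label{lm:barrier}
There is $\tau_0\in(0,1/4]$, depending only on $\rho$ and $\varepsilon$, such that for $\tau\le\tau_0$ and all large $\Lambda$, on $T_\varepsilon$,
\[
M_n(p)\ge\Lambda_ns\quad\text{if }s\le s_0,\qquad M_n(p)\ge M_n(\bar p)+\Lambda_nu\quad\text{if }s>s_0.
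\]
\end{lemma}

\begin{proof}
We treat both cases together. For a function $g$ and $m\ge1$, define
\[
(\Delta g,\ \ell,\ \lambda_m)=\begin{cases}\big(g(p),\ s,\ \min(1,ms)\big),&s\le s_0,\\ \big(g(p)-g(\bar p),\ u,\ u\big),&s>s_0.\end{cases}
\]
Then $\ell\le\lambda_m\le\lambda_{m+1}\le2\lambda_m$ and $\Delta(e^{ay}-1)\ge a\ell$. Also $|\Delta g|\le4\|g\|\ell$ whenever $g(w)=0$. We claim that for some $m_0$ and all $m\ge m_0$,
\begin{equation}\label{eq:D}
cb_m\lambda_m\le\Delta D_{2m}\le Cb_m\lambda_m,\qquad|\Delta D_{2m+1}|\le Cb_m\lambda_m.
\end{equation}

Consider the ratio
\[
\chi_m=\frac{H_{2m}(p)}{H_{2m}(w)}=\sum_{j=0}^m\binom mj\Big(\frac ya\Big)^{m-j}\Big(\frac{x^2}{\varepsilon a}\Big)^j\frac{j!}{(2j)!},
\]
and recall that $|x|\le s$. If $s\le\varepsilon$, the bound $j!/(2j)!\le2^{-j}$ gives $\chi_m\le(1-2s)^m$. For any $s$, the bound $\varepsilon^{-j}j!/(2j)!\le\varepsilon^{-j}/j!\le e^{1/\varepsilon}$ gives $\chi_m\le e^{1/\varepsilon}(1-2s)^m$. Thus
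\[
(1-4s)^m\le\chi_m\le e^{-ms}\qquad\text{for }m\ge\varepsilon^{-2}.
\]
Moreover, $|H_{2m+1}|\le|x|H_{2m}$ and $\beta_{2m+1}\ge\beta_{2m}/(2m+1)$.

Let $s\le s_0$. Then $D_{2m}=b_m(\kappa-\chi_m)$, where $\lambda_m/2\le1-\chi_m\le4\lambda_m$, and $|\kappa-1|\le\lambda_m/4$ once $m\ge4C_1$. Also $|D_{2m+1}|\le3b_m\,ms\,e^{-ms}$. This proves \eqref{eq:D} in the first case.

Let $s>s_0$. Since $\partial_yH_k=\varepsilon H_{k-2}$, the same bounds give $|\partial_yE_k|\le Cm^2e^{-ms_0}b_m$ for $k=2m$ and $k=2m+1$, on the segment from $\bar p$ to $(x,y,0)$. So, as $m\to\infty$, we have $\Delta D_{2m}=b_m(\kappa+o(1)u)$ and $\Delta D_{2m+1}=o(1)b_mu$. Now \eqref{eq:D} follows from \eqref{eq:kappa}.

Let $n$ be large and $m_*=\lfloor(n-1)/2\rfloor$. We split $\sum\alpha_k\Delta D_k$ into three parts.
\begin{itemize}
\item The terms with $k<2m_0$ sum to $O(\ell)$.
\item Among the terms with $2m_0\le k<n$, group $k=2m$ with $k=2m+1$. By Lemma \ref{lm:coef}, $\alpha_{2m}\ge(1-C\tau)\rho^{-2m}$ and $|\alpha_{2m+1}|\le C\tau\rho^{-2m}$. If $\tau_0$ is small, each group contributes at least $c\rho^{-2m}b_m\lambda_m$.
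\item By Lemma \ref{lm:coef}, \eqref{eq:b} and \eqref{eq:D}, the terms with $k\ge n$ have total absolute value at most
\[
C\rho^{-n}b_{m_*}\lambda_{m_*}\sum_{j\ge1}(2a\theta_n/\varepsilon)^j.
\]
For large $n$ this is less than half the contribution of the group $m=m_*$.
\end{itemize}
By \eqref{eq:b}, we get $\Delta B_n\ge(4^n-C)\ell$ for large $n$. After enlarging $C$ this holds for all $n$, because $B_n(w)=0$ and $\|B_n\|$ is bounded for bounded $n$. Hence $\Delta M_n\ge(\Lambda/4+4^n-C)\ell\ge\Lambda_n\ell$.
\end{proof}

\begin{lemma}\label{lm:traj}
For all large $\Lambda$ and all $n\ge1$, the best observed value is $0$, and every maximizer of $\EI_n$ on $T_\varepsilon$ is a point $\gamma(t_{n+1})$ with
\begin{equation}\label{eq:ind}
|t_{n+1}|\le C\Big(\frac{\sqrt3}2\Big)^n\frac{\sqrt{\log\Lambda}}\Lambda,\qquad \log\frac1{|t_{n+1}|}\le2L_n+2n^2\log\Lambda,
\end{equation}
where $L_n=\sum_{k=2}^n\log(1/|t_k|)$.
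\end{lemma}

\begin{proof}
Suppose that \eqref{eq:ind} holds at all earlier steps. Then $\tau\le\tau_0$ if $\Lambda$ is large. Also $L_1=0$ and $L_{k+1}\le3L_k+2k^2\log\Lambda$ for $k<n$, so $L_n\le3^n\log\Lambda$. Since $F(w)>0$ and $F(\gamma(t))\ge c\Lambda t^2$, the best observed value is $0$. Thus $\EI_n=e^{-|p|^2/2}\Psi(M_n,\Sigma_n)$.

Write $M(t)$ and $\Sigma(t)$ for the values of $M_n$ and $\Sigma_n$ at $\gamma(t)$, $|t|\le a$. We have $|\omega_n(t)|\le2^{1-n}|t|$. By Lemma \ref{lm:coef},
\begin{equation}\label{eq:M}
M(0)=0,\qquad|M''|\le C\Lambda,\qquad M(t)\ge c\Lambda t^2-C2^{-n}|t|.
\end{equation}
We also have
\begin{equation}\label{eq:S}
\frac{|\omega_n(t)|}{2\sqrt{n!}}\le\Sigma(t)\le C2^{-n}|t|.
\end{equation}
For the lower bound, use the test function $\omega_n(x)$. It vanishes at all nodes, including $w$, and has norm at most $e^\tau\sqrt{n!}$. For the upper bound, let $\|g\|\le1$ with $g$ vanishing at the nodes, and apply the maximum principle to $g(\gamma(t))/\omega_n(t)$ in the disc $|t|\le2$.

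Let $J_n=\max\EI_n$. Take $|t|=e^{-L_n}/(C'\Lambda2^n\sqrt{n!})$ with a large constant $C'$, and choose the sign of $t$ so that $M'(0)t\le0$. Then $|t|\le|t_k|/2$ for $2\le k\le n$. So \eqref{eq:M} and \eqref{eq:S} give
\[
\Sigma(t)\ge\frac{|t|e^{-L_n}}{2^n\sqrt{n!}}=C'\Lambda t^2\ge M(t).
\]
By \eqref{eq:psi}, for large $\Lambda$,
\begin{equation}\label{eq:J}
J_n\ge\frac{ce^{-2L_n}}{\Lambda4^nn!}\ge\Lambda^{-3^{n+1}}.
\end{equation}
Since $\Lambda_n^2\ge\frac45\Lambda4^n$, it follows that $J_n>3e^{-\Lambda_n^2/128}$.

We now exclude the points off the parabola. If $0<s\le s_0$, then $\Sigma_n(p)\le4s$, so $M_n/\Sigma_n\ge\Lambda_n/4$ by Lemma \ref{lm:barrier}. Hence $\EI_n(p)<J_n$. If $s>s_0$ and $u>0$, then $\Psi(M_n(p),\Sigma_n(p))\le g(u)$, where
\[
g(v)=\Psi\big(M_n(\bar p)+\Lambda_nv,\ \Sigma_n(\bar p)+4v\big).
\]
Let $\zeta$ be the ratio of the two arguments at $v=u$. If $\zeta\ge\Lambda_n/8$, then $g(u)\le3e^{-\Lambda_n^2/128}<J_n$. Otherwise \eqref{eq:mills} gives
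\[
g'(u)\le\Phi(-\zeta)(4+4\zeta_+-\Lambda_n)<0.
\]
As $g$ is convex, $g(u)<g(0)$, and so $\EI_n(p)<\EI_n(\bar p)$.

Every maximizer is therefore a point $\gamma(t)$. By \eqref{eq:psi}, \eqref{eq:M} and \eqref{eq:S}, we have $J_n\le C|t|$. The first bound in \eqref{eq:J} then gives the second inequality in \eqref{eq:ind}. Finally, either $|t|\le C2^{-n}/\Lambda$ or $M(t)/\Sigma(t)\ge c\Lambda2^n|t|$. In the latter case, \eqref{eq:psi} and \eqref{eq:J} imply $\Lambda2^n|t|\le C3^{n/2}\sqrt{\log\Lambda}$. In both cases the first inequality in \eqref{eq:ind} holds.
\end{proof}

The trajectory does not change if we add to $f_0$ a function vanishing on the parabola and at $w$. One such function is
\[
P=(y-\varepsilon x^2)(y+\varepsilon x^2-a)+|z|^2=y^2-ay+a\varepsilon x^2-\varepsilon^2x^4+|z|^2.
\]
It is strongly convex on $T_\varepsilon$, and $\partial_yP(0)=-a$. So for large $\Lambda'$, the function $f=f_0+\Lambda'P$ is strongly convex on $T_\varepsilon$ and takes negative values on the segment $[0,w]$. It is holomorphic wherever $|x|<\rho$. Its trajectory converges to $0$, and its best observed value is always $f(0)=0$.

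It remains to find one body that serves for all $\rho$. For $j\ge1$, rotate $T_{4^{-j}}$ about $w$ in the $(x,y)$-plane by the angle $2^{-j}$. Call the result $T^{(j)}$, let $o_j$ be the image of the origin, and put $\Omega=\bigcap_jT^{(j)}$.

In the coordinates attached to $T^{(k)}$, $k\ne j$, we have $o_j=(a\sin\vartheta,a-a\cos\vartheta,0)$ with $2^{-j-1}\le|\vartheta|\le1/2$. For fixed $j$, the points of this form make up a compact subset of the interior of $T_{1/4}$, and $T_{1/4}\subset T_{4^{-k}}$. Hence $\Omega$ coincides with $T^{(j)}$ near $o_j$. In particular, $\Omega$ has nonempty interior and contains $[o_j,w]$.

Given $\rho$, carry out the construction with the radius $\rho+2$ on a body $T^{(j)}$ with $j$ large. This is legitimate because the covariance is invariant under rigid motions. By \eqref{eq:ind}, for large $\Lambda$ all maximizers of the expected improvement on $T^{(j)}$ belong to $\Omega$. They are therefore also the maximizers on $\Omega$.
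\end{proof}

\noindent{\bf Remark.} Since $f$ is convex, the limit of the trajectory is not even a local minimizer. The objective decreases along the inward normal there, but after the second evaluation the algorithm never leaves the parabola.

\section{Failure for analytic functions on a segment}\label{sec:4}

On a segment, a nonzero analytic function cannot vanish along the trajectory, so the last step of the previous construction is not available. Moreover, by Pringsheim's theorem, the Taylor polynomials of a function analytic near a segment cannot tend to $+\infty$ at a point of it. We get around both obstacles with nodes that visit four clusters in a fixed cyclic order.

\begin{theor}\label{thm:2}
Let $0<\varrho<(\sqrt2-1)/2$, and let $N$ be a sufficiently large even number. On every sufficiently short segment $[a,b]$ there is a real function $f$, holomorphic in the complex $\varrho(b-a)$-neighbourhood of $[a,b]$, such that optimization by EI started from $N$ equispaced nodes, including the endpoints, satisfies
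\[
f_n^*=0>\min_{[a,b]}f\quad\text{for all }n\ge N.
\]
\end{theor}

\begin{proof}
We rescale the segment to $[-1,1]$ as in Section \ref{sec:2}. Let $u<v<1$ be the two largest interior nodes of the grid. Take $N\ge30$ so large that $u\ge1/2$ and $z_*=\sqrt{u^2+v^2}>1+2\varrho$. Put
\[
(y_0,y_1,y_2,y_3)=(u,v,-u,-v),\qquad\pi_i(x)=\prod_{k<i}(1-x/y_k),\qquad W=\pi_4,
\]
and extend the sequence $y_j$ with period 4. Then $W(0)=W(z_*)=1$, and $|W|<1$ on $[-1,1]\setminus\{0\}$.

For $z\in[1,z_*]$ and $i=0,1,2,3$, let $\bar u=(u+v)/2$ and
\begin{equation}\label{eq:R}
R_i(x)=\frac{(z-\bar u)\pi_i(x)}{(z-x)\pi_i(z)}+\frac{(z+\bar u)\pi_i(x)}{(z+x)\pi_i(-z)}.
\end{equation}
The key fact is that \emph{all four numbers $R_i(0)$ are positive}. For $i=0$ and $i=2$, both terms are positive. For the other two,
\[
R_1(0)=\frac uz\Big(\frac{z+\bar u}{z+u}-\frac{z-\bar u}{z-u}\Big)>0,\qquad R_3(0)=\frac{2(v-\bar u)}{vW(z)}>0.
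\]
Since $N$ is even, $0$ is not a grid node. So there is a closed interval $\mathcal C$ centered at $0$ and free of grid nodes on which all $R_i$ are positive, for all $z\in[1,z_*]$. Fix $z\in(1+2\varrho,z_*)$ so close to $z_*$ that $\mu=W(z)<1$ exceeds the supremum of $|W|$ on $[-1,1]\setminus\mathcal C$.

Let $l_0,\dots,l_3$ be the cubic Lagrange polynomials of $y_0,\dots,y_3$, and let $q=\sum_i\lambda^il_i^2$. Then $q>0$ and $q(y_i)=\lambda^i$. Run the algorithm with $F=W^2q$ until there are $N'=N+4K$ nodes. Using these nodes, define the final objective $f=e^{-\eta^2x^2/2}F$ by
\[
F=W^2q-\Theta H,\qquad H(x)=\frac{\omega_{N'}(x)}{\omega_{N'}(0)}W(x)R_0(x).
\]
Since $H$ vanishes at the first $N'$ nodes, these nodes are the same for both objectives. For $n\le N'$ we may thus replace $F$ by $W^2q$. The only singularities of $f$ are at $\pm z$.

The parameters are chosen in this order: a large $\lambda$, then $\Theta$, a large $K$, a small $\delta$, and a small $\eta$. The symbol $o(1)$ refers to $\eta\to0$. We will prove by induction on $j\ge0$ that
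\begin{equation}\label{eq:cyc}
|x_{N+j+1}-y_j|\le\eta^{j+1}.
\end{equation}

\begin{lemma}\label{lm:mean}
There are $\Theta,c>0$ such that the following holds for all large $K$. We have $F(0)<0$. If the first $n\ge N$ nodes obey \eqref{eq:cyc}, then $I_nF\ge cW^2-o(1)$, uniformly in $n$, at all points at distance at least $\delta$ from every $y_i$.
\end{lemma}

\begin{proof}
Let $R=\frac12\min_iR_i$, and choose $\Theta$ so that
\[
R_0(0)-R(0)<q(0)/\Theta<R_0(0).
\]
Then $F(0)=q(0)-\Theta R_0(0)<0$. Let $U=\omega_N/\omega_N(0)$, which is positive on $\mathcal C$. By \eqref{eq:cyc}, $H=UW^{K+1}R_0+o(1)$. By Lemma \ref{lm:1}(c), $I_n(W^2q)=W^2q+o(1)$.

If $n\le N'$, then $I_nH=0$. If $N'<n<N'+4$, the last $n-N'$ nodes tend to distinct zeros of $W$. So the polynomial interpolant of $H$ is $o(1)$, and by Lemma \ref{lm:1}(e) so is $I_nH$. This settles the case $n<N'+4$.

Now let $n=N'+4+4r+i$ with $r\ge0$ and $0\le i\le3$. The function $H$ is a polynomial of degree at most $N'+3$ with bounded coefficients, plus the two fractions
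\[
\frac{\omega_{N'}(\pm z)}{\omega_{N'}(0)}\cdot\frac{\mu(z\mp\bar u)}{z\mp x}.
\]
The interpolation error of the polynomial is $o(1)$ by Lemma \ref{lm:1}(c). The errors of the fractions are given by Lemma \ref{lm:1}(d).

The bounds \eqref{eq:cyc} have sum $O(\eta)$. So at $0$, at $\pm z$ and at the points $x$ under consideration, replacing each non-grid node by the corresponding $y_j$ changes $\omega_n$ and $\omega_{N'}$ by a factor $1+o(1)$, uniformly in $n$. It follows that, up to factors $1+o(1)$, the two errors are the two terms of \eqref{eq:R} multiplied by $UW^{K+1}(W/\mu)^r$. Their sum $\mathcal E$ therefore satisfies
\[
\mathcal E\ge UW^{K+1}(W/\mu)^rR\quad\text{on }\mathcal C,\qquad|\mathcal E|\le C|W|^{K+1}\quad\text{off }\mathcal C,
\]
with $C$ independent of $K$. We have obtained
\[
I_nF=W^2q-\Theta UW^{K+1}R_0+\Theta\mathcal E+o(1).
\]

Choose an interval $\mathcal C_0\subset\mathcal C$ centered at $0$ on which $W\ge\mu$ and $q-\Theta U(R_0-R)\ge c>0$. On $\mathcal C_0$ we get $I_nF\ge cW^2-o(1)$. Outside $\mathcal C_0$ we get $I_nF\ge W^2(q-C|W|^{K-1})-o(1)$, and there $\sup|W|<1$. Taking $K$ large completes the proof.
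\end{proof}

Near the points $y_i$ we use an elementary estimate.

\begin{lemma}\label{lm:loc}
Let $T\ge2$ and $0<s\le2t_0$. Suppose that continuous functions $m,\sigma$ on $[-t_0,t_0]$ satisfy
\[
s|t|/T\le\sigma(t)\le Ts|t|,\qquad m(t)\ge t^2/T-Ts|t|,
\]
and that for each $t$ the inequality $m\le Tt^2+\sigma$ holds at one of the points $\pm t$. Then $\max\Psi(m,\sigma)=s^2T^{O(1)}$, and every maximizer has $|t|=sT^{O(1)}$. The implied constants are absolute.
\end{lemma}

\begin{proof}
At one of the points $\pm s/T^2$ we have $m\le2\sigma$, so the maximum is at least $s^2/(120T^3)$ by \eqref{eq:psi}. Everywhere, $\Psi\le2Ts|t|$. If $\zeta=|t|/(2T^2s)\ge1$, then $m/\sigma\ge\zeta$, and so $\Psi\le2T^3s^2\zeta e^{-\zeta^2/2}\le2T^3s^2/\zeta$. These three bounds give both claims.
\end{proof}

We turn to the induction. Let $n=N+j$, and assume \eqref{eq:cyc} for the earlier steps. For $|t|\le\delta$ we have $|H(y_i+t)|\le C\delta t^2$. Hence, if $\delta$ is small, $F(y_i+t)/(\lambda^it^2)$ lies between two positive constants depending only on $N$. In particular, $f_n^*=0$.

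Let $y_i+\tau_1,\dots,y_i+\tau_k$ be the non-grid nodes near $y_i$, and put $Q_i=\prod|\tau_l|$. Let $t_0=\frac12\min|\tau_l|$, or $t_0=\delta$ if $k=0$. We call $[y_i-t_0,y_i+t_0]$ the $i$-th \emph{core}. By Lemma \ref{lm:1}(a)--(c),
\begin{equation}\label{eq:stages}
\sigma_n=\frac{e^{O(n)}\eta^n|\omega_n|}{\sqrt{n!}},\qquad
|f-m_n|\le\begin{cases}\sigma_n,&n\le N',\\ C^n|\omega_n|,&n>N',\end{cases}
\end{equation}
where $C$ does not depend on $\delta$ or $\eta$. In the first case we used that $F$ may be replaced by $W^2q$, which has degree 14, and that $n\ge30$.

\emph{Outside the cores.} If $t_0<|t|\le\delta$, then $|\omega_n(y_i+t)|\le3\cdot2^n(2\delta)^{k-1}t^2$. For $n>N'$ we have $k\ge K\ge2$, and thus $n\le N+4k+3\le(N+11)(k-1)$. So if $\delta$ and then $\eta$ are small, \eqref{eq:stages} gives $m_n\ge f/2$ at these points, for all $n$. Together with Lemma \ref{lm:mean}, this shows that $m_n/\sigma_n\ge\eta^{-n/2}$ outside the cores. Hence there
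\begin{equation}\label{eq:out}
\EI_n\le\exp(-\eta^{-n}/2).
\end{equation}

\emph{On the cores.} Here $|\omega_n(y_i+t)|=e^{O(n)}Q_i|t|$. Let $J_i$ be the maximum of $\EI_n$ on the $i$-th core, and let $y_i+t^{(i)}$ be any point where it is attained.

For $n\le N'$, apply Lemma \ref{lm:loc} to $m_n/\lambda^i$ and $\sigma_n/\lambda^i$, with $s=\eta^nQ_i/\lambda^i$ and with $T$ depending only on $N$ and $n$. With constants depending only on $N$ and $n$, we get
\begin{equation}\label{eq:st1}
J_i\asymp\eta^{2n}Q_i^2/\lambda^i,\qquad|t^{(i)}|\asymp\eta^nQ_i/\lambda^i.
\end{equation}

For $n>N'$, apply the lemma to $m_n$ and $\sigma_n$, with $s=Q_i$ and $T=\eta^{-n^2}$. The first two hypotheses follow from \eqref{eq:stages}. For the last one, recall that the squared native norm of $m_n$ equals
\[
\sum_{l<n}\big(f(x_{l+1})-m_l(x_{l+1})\big)^2/\sigma_l^2(x_{l+1}).
\]
By Lemma \ref{lm:1}(a),(b), this is at most $C^n\eta^{-2n}n!$, so $|m_n''|\le T$. As $m_n(y_i)=0$, it suffices to choose the sign of $t$ with $m_n'(y_i)t\le0$. With absolute implied constants, we get
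\begin{equation}\label{eq:st2}
J_i=Q_i^2\eta^{O(n^2)},\qquad|t^{(i)}|=Q_i\eta^{O(n^2)}.
\end{equation}

\emph{The order of the visits.} Define $L(0)=\dots=L(3)=0$ and
\[
\eta^{L(l+4)}=\eta^{L(l)}\,|x_{N+l+1}-y_l|\qquad(l<j).
\]
At step $j$, the products $Q$ belonging to $y_j,\dots,y_{j+3}$ are $\eta^{L(j)},\dots,\eta^{L(j+3)}$. We show that the core of $y_j$ has the largest maximum. As part of the induction, we assume that the same was true at the earlier steps and that the nodes were chosen in those cores.

For $j=0,1,2$, the points $y_j,\dots,y_3$ have $Q=1$ and the others have $Q=o(1)$. By \eqref{eq:st1}, the core of $y_j$ wins if $\lambda$ is large.

For $l\le4K$, \eqref{eq:st1} gives $L(l+4)=2L(l)+N+l+o(1)$, whose solution is
\[
L(4r+i)=(N+4+i)(2^r-1)-4r+o(1).
\]
Thus $L(l+1)-L(l)\ge1-o(1)$ for $l\ge3$ in this range. So the core of $y_j$ also wins for $3\le j\le4K$.

For $l\ge4K$, \eqref{eq:st1} and \eqref{eq:st2} give $L(l+4)=2L(l)+O((N+l)^2)$. The series $\sum_r2^{-r}(N+4r+3)^2$ converges. Therefore, if $K$ is large,
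\[
\big|2^{-r}L(4r+i)-(N+4+i)\big|\le1/4\qquad(r\ge K).
\]
Consecutive values of $L$ then increase by at least $2^{r-1}$. For large $K$ this exceeds the terms $O(n^2)$ in \eqref{eq:st2}, and the core of $y_j$ wins again.

In all cases the maximum on this core is at least $\eta^{C2^n}$, which exceeds the bound \eqref{eq:out} for small $\eta$. So $x_{n+1}$ lies in this core, and \eqref{eq:st1} or \eqref{eq:st2} gives \eqref{eq:cyc}. This completes the induction. Hence $f_n^*=0$ for all $n\ge N$, whereas $f(0)<0$ by Lemma \ref{lm:mean}.
\end{proof}

The proof of Theorem 3 in \cite{y2} applies to any finite initial design. Consider the infimum of all $\varrho$ such that holomorphy in the $\varrho(b-a)$-neighbourhood guarantees convergence, for all segments and initial designs. Together with Theorem \ref{thm:2}, that result places this infimum between $(\sqrt2-1)/2$ and $1$.

\section{Convergence of greedy interpolation for analytic functions}\label{sec:5}

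The examples above exploit the fact that EI ignores large errors of one sign. We now consider nodes that are placed where the absolute error is nearly largest. This rule needs access to $f$ on the whole segment, so it is a method of approximation and not of black-box optimization.

For $\varrho>1$, let $\mathcal B_\varrho$ be the open ellipse with foci $a,b$ whose semi-axes have the sum $\varrho(b-a)/2$.

\begin{theor}\label{thm:3}
Let $f$ be real on a segment $[a,b]$ of any length and holomorphic in $\mathcal B_\varrho$. Let $m_n$ be its Gaussian interpolant at distinct nodes $x_1,\dots,x_n\in[a,b]$. Suppose that for some $\theta>0$ and all $n\ge n_0$,
\[
|f(x_{n+1})-m_n(x_{n+1})|\ge\theta\|f-m_n\|_\infty>0.
\]
Then $\limsup_{n\to\infty}\|f-m_n\|_\infty^{1/n}\le1/\varrho$.
\end{theor}

\begin{proof}
Rescale to $[-1,1]$; now $\eta$ is fixed but arbitrary. The errors $e_n=F-I_nF$ satisfy the same hypothesis with a different $\theta$. Fix $1<r<r'<\varrho$, and let $\Gamma=\partial\mathcal B_r$.

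We first show that every $g$ holomorphic in $\mathcal B_\varrho$ satisfies, for large $n$,
\begin{equation}\label{eq:herm}
\|g-I_ng\|_\infty\le e^{C\sqrt n}\,\frac{\|\omega_n\|_\infty}{\min_\Gamma|\omega_n|}\max_\Gamma|g|.
\end{equation}
Let $P$ be the polynomial interpolant of $g$, so that $g-I_ng=(g-P)+(P-I_nP)$. Hermite's contour formula bounds the first term as required. It also shows that
\[
|P|\le C(\sqrt n+2)^n\max_\Gamma|g|\big/\min_\Gamma|\omega_n|
\]
on the boundary of the $\sqrt n$-neighbourhood of $[-1,1]$, and hence inside it. Lemma \ref{lm:1}(b) with radius $\sqrt n$ then bounds the second term. This proves \eqref{eq:herm}. In particular, $\|g-I_ng\|_\infty\le C^n\max_\Gamma|g|$.

Let $\mathcal S_n$ be the span of $e^{t_1x},\dots,e^{t_nx}$, and let $d_n$ be the uniform distance from $F$ to $\mathcal S_n$. Let $y_1,\dots,y_n$ be Fekete points, that is, points maximizing $|V(y)|$ on $[-1,1]^n$. We distinguish two kinds of indices $n$.

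Suppose first that $d_n\le e^{-n^{3/2}}$. By \eqref{eq:hciz}, the cardinal functions of $\mathcal S_n$ at the points $y_l$ are the Lagrange polynomials multiplied by ratios of the integrals $Z$. They are therefore bounded by $C^n$ on $\mathcal B_{r'}$, and so is the best approximant $S\in\mathcal S_n$ of $F$. The two-constants theorem gives $|F-S|\le C^ne^{-cn^{3/2}}$ on $\Gamma$. Applying \eqref{eq:herm} to $F-S$, we see that $\|e_n\|_\infty^{1/n}\to0$ along such indices.

Suppose now that $d_n>e^{-n^{3/2}}$. We adapt the classical determinant argument for Leja points \cite{st}. For $0\le k<n$, let $\chi_k\in\mathcal S_{k+1}$ vanish at $x_1,\dots,x_k$ and equal $1$ at $x_{k+1}$. Then $\det(\chi_k(x_l))=1$, so by \eqref{eq:hciz},
\[
|\det(\chi_k(y_l))|\ge C^{-n}|V(y)/V(x)|.
\]
Choose a point $y_0$ at which the error of interpolating $F$ from $\mathcal S_n$ at $y_1,\dots,y_n$ is at least $d_n$ in absolute value. Let $D$ be the determinant of the functions $\chi_0,\dots,\chi_{n-1},e_n$ at the points $y_0,\dots,y_n$. Then
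\[
|D|\ge d_nC^{-n}|V(y)/V(x)|.
\]
On the other hand, $\chi_k=(e_k-e_{k+1})/e_k(x_{k+1})$ for $k\ge n_0$. So row operations replace these $\chi_k$ by the functions $e_k/e_k(x_{k+1})$, which are bounded by $1/\theta$. Since $\|e_n\|_\infty\le C^n$, we get $|D|\le(n+1)!\,C^n$. Hence $|V(x)|\ge e^{-O(n^{3/2})}|V(y)|$.

It is classical that if $|V(x)|^{2/n^2}$ tends to the capacity $1/2$ of $[-1,1]$, then the normalized counting measures of the nodes tend to the arcsine law \cite{st}. In that case $\|\omega_n\|_\infty^{1/n}\to1/2$ and $\min_\Gamma|\omega_n|^{1/n}\to r/2$. So \eqref{eq:herm} gives $\limsup\|e_n\|_\infty^{1/n}\le1/r$ along the indices of the second kind. It remains to let $r\to\varrho$.
\end{proof}

The rate $1/\varrho$ is the one that Bernstein's theorem gives for best polynomial approximation in this class.

We close with the limits of these results. Theorem \ref{thm:1} does not cover boxes or balls, and its objective is not entire; we do not know whether EI can fail for an entire function on a convex body. Theorem \ref{thm:2} uses four local minima with exactly equal values, located at nodes of the initial grid. We do not know whether EI on a segment converges for every analytic function whose local minima have distinct values. Finally, both examples concern exact arithmetic and a fixed covariance, and say nothing about versions of EI with a nugget or with estimated parameters.

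\end{document}
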